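\documentclass[10pt]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\real}{\mathbb R}
\newcommand{\zed}{\mathbb Z}
\newcommand{\que}{\mathbb Q}
\newcommand{\cee}{\mathbb C}
\newcommand{\J}{\mathcal J}
\newcommand{\OO}{\mathcal O}
\newcommand{\bo}{\boldsymbol 0}
\newcommand{\bone}{\boldsymbol 1}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\be}{\boldsymbol e}
\newcommand{\baf}{\boldsymbol f}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bwy}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\prl}{par}
\DeclareMathOperator{\cnv}{conv}
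\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Parallel hyperplane coverings and flatness]{Parallel hyperplane coverings of convex lattice sets and a linear flatness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brass asked for the smallest constant $c(n)$ such that, whenever the integer points of a convex body in $\real^n$ can be covered by $N$ hyperplanes, they can be covered by at most $c(n)N$ parallel hyperplanes. We determine its order of growth: $\frac12\lfloor n/2 \rfloor \leq c(n) \leq 4n$ for all $n \geq 4$. The upper bound rests on a flatness theorem with a linear constant: a convex body in $\real^n$ with no interior integer points has lattice width at most $8n/\pi$. We deduce this from a sharp volume inequality, which says that such a body has a lattice projection, of some rank $d \geq 1$, with volume at most $n^d/d!$.
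\end{abstract}

\maketitle

\section{Introduction and main results}
\label{intro}

For a nonempty finite set $S \subset \real^n$, let $\cov(S)$ be the least number of hyperplanes that cover $S$, and let $\prl(S)$ be the least number of parallel hyperplanes that do so. Fukshansky and Hsu~\cite{FH} observed that $\prl(S) \leq k-n+1$ when $|S| = k \geq n$, and they built sensing matrices out of sets attaining this bound. Their basic example, $\{ \bo, \be_1,\dots,\be_n, -\sum_i \be_i \}$, has $\prl = 3$, although $\cov = 2$ for $n \geq 2$. It is also a \emph{convex lattice set}, that is, a nonempty set of the form $K \cap \zed^n$, where $K$ is a convex body (a compact convex set with nonempty interior).

How much can it cost to insist that the covering hyperplanes be parallel? For general sets there is no bound in terms of $n$, as one sees by placing many points on each coordinate axis. For convex lattice sets there is one, and Brass asked for the smallest constant $c(n)$ such that
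$$\prl(S) \leq c(n) \cov(S)$$
for every convex lattice set $S \subset \zed^n$; see \cite[Problem~4.4]{bezdek}. We answer this question up to an absolute constant factor.

\begin{thm} \label{brass} For every $n \geq 4$,
$$\frac12 \left\lfloor \frac{n}{2} \right\rfloor \leq c(n) \leq 4n.$$
\end{thm}

\noindent
The question belongs to the lattice version of Tarski's plank problem, introduced by Bezdek and Hausel~\cite{BH}. The estimates recorded in~\cite{bezdek} are $c(n) = O(n^2)$, which follows from work of Talata~\cite{talata}, and $O(n \log n)$ for bodies symmetric about the origin, due to Bezdek and Litvak~\cite{BL}. The flatness theorem of Reis and Rothvoss~\cite{RR} yields $c(n) \leq n (\log n)^{O(1)}$. Our lower bound is an elementary explicit construction, and the main work lies in removing the logarithms from the upper bound.

A convex body $K \subset \real^n$ is called \emph{hollow} if its interior contains no point of $\zed^n$. Its \emph{lattice width} is
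$$w(K) := \min_{\bu \in \zed^n \setminus \{\bo\}} \ \max_{\bx,\bwy \in K} \left< \bu, \bx - \bwy \right>.$$
Khinchine's flatness theorem bounds the lattice width of a hollow body in terms of $n$ alone. We prove that the bound can be taken linear, as has long been conjectured.

\begin{thm} \label{flat} Every hollow convex body $K \subset \real^n$ satisfies
$$w(K) \leq \frac{8}{\pi}\, n.$$
If in addition $K$ is symmetric about some point, then $w(K) \leq \frac{4}{\pi}\, n$.
\end{thm}

\noindent
Let us compare this with earlier estimates. Kannan and Lov\'asz~\cite{KL} obtained $O(n^2)$, and Banaszczyk, Litvak, Pajor and Szarek~\cite{BLPS} obtained $O(n^{3/2})$. The best bounds known to us are $n (\log n)^{O(1)}$ in general~\cite{RR} and $O(n \log n)$ for symmetric bodies~\cite{banaszczyk}. In the other direction, Mayrhofer, Schade and Weltge~\cite{MSW} constructed hollow simplices of lattice width $(2-o(1))n$. Thus the constant $8/\pi = 2.546\ldots$ cannot be replaced by any number less than~$2$.

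Theorem~\ref{flat} follows from a sharp statement about volumes. By a \emph{lattice projection of rank $d$}, $1 \leq d \leq n$, we mean a linear map $\varphi : \real^n \to \real^d$ with $\varphi(\zed^n) = \zed^d$. Define
$$\theta(K) := \min_{\varphi} \big( d! \Vol_d \varphi(K) \big)^{1/d},$$
where $\varphi$ runs over the lattice projections of all ranks. The minimum exists, because $\Vol_d \varphi(K)$ depends only on the lattice $\zed^n \cap \ker \varphi$ and is at least a positive constant times its determinant.

\begin{thm} \label{volume} Every hollow convex body $K \subset \real^n$ satisfies $\theta(K) \leq n$. In other words, for some $1 \leq d \leq n$ there is a lattice projection $\varphi$ of rank $d$ such that
$$\Vol_d \varphi(K) \leq \frac{n^d}{d!}.$$
\end{thm}

\noindent
The hollow simplex $n \cnv \{ \bo, \be_1,\dots,\be_n \}$ has $\theta = n$, since a $d$-dimensional lattice polytope in $\real^d$ has volume at least $1/d!$. So Theorem~\ref{volume} is optimal in every dimension. For $n=2$ it follows from inequalities of Averkov and Wagner~\cite{AW}.

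Our proof of Theorem~\ref{volume} uses algebraic geometry. Interior lattice points of a polytope correspond to sections of an adjoint line bundle on a toric variety, a fact applied to flatness by Ambro and Ito~\cite{AI}. As in the work on Fujita's freeness conjecture~\cite{AS}, \cite{GL}, such a section is obtained from a divisor with a suitable isolated singularity. Those papers shrink the singular locus in steps and pay for each step. We find the divisor by solving a single extremal problem for the entropy of a weighted basis of Laurent polynomials.

Several of the ideas involved are borrowed. Divisors built from bases were introduced by Fujita and Odaka~\cite{FO}, exponential functionals of valuations such as the one in Lemma~\ref{duality} occur in the theory of optimal degenerations~\cite{HL}, and Lemma~\ref{merge} is a finite form of an inequality of Xu and Zhuang~\cite{XZ}. We also recall, but have not been able to consult, a recent announcement on Fujita's conjecture in which a functional of this kind is minimized and then perturbed along the center of the minimizer. We do not claim that general strategy as new, and we use no result from that announcement.

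In Section~\ref{coverings} we derive Theorem~\ref{brass} from Theorem~\ref{flat}. Section~\ref{projections} treats lattice projections and derives Theorem~\ref{flat} from Theorem~\ref{volume}. The extremal problem is set up in Section~\ref{entropy}, and Theorem~\ref{volume} is proved in Section~\ref{points}. We return to the plank problem in Section~\ref{planks}.
\bigskip

\section{Coverings of convex lattice sets}
\label{coverings}

We begin with the construction behind the lower bound.

\begin{prop} \label{example} For each $n \geq 4$ there is a convex lattice set $S \subset \zed^n$ with $\cov(S) = 2$ and $\prl(S) \geq \lfloor n/2 \rfloor$.
\end{prop}

\proof
Split $\{1,\dots,n\}$ into sets $I_1, I_2$ of sizes $\lfloor n/2 \rfloor$ and $\lceil n/2 \rceil$. For $j=1,2$ put
$$K_j = \left\{ \bx \in \real^n : x_i \geq 1 \text{ for } i \in I_j,\ x_i = 0 \text{ for } i \notin I_j,\ x_1 + \dots + x_n \leq n-1 \right\}.$$
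Let $K = \cnv (K_1 \cup K_2)$ and $S = K \cap \zed^n$. A point of $K$ outside $K_1 \cup K_2$ has $n$ positive coordinates with sum at most $n-1$, so it is not an integer point. Hence $S \subset K_1 \cup K_2$, and two coordinate hyperplanes cover $S$.

If $i \in I_j$, then $S$ contains the points $\sum_{h \in I_j} \be_h + s \be_i$ for all integers $0 \leq s \leq n-1-|I_j|$. There are at least $\lfloor n/2 \rfloor$ of them. A nonzero linear functional is nonzero on some $\be_i$, and so takes at least $\lfloor n/2 \rfloor \geq 2$ values on $S$. In particular, $S$ does not lie in a hyperplane, and $K$ is a convex body.
\endproof

For the upper bounds we reduce modulo an integer, a standard device in covering problems (see, e.g.,~\cite{BHPT}).

\begin{lem} \label{residue} Let $K \subset \real^n$ be a convex body and $M$ a positive integer. If $K$ is disjoint from some residue class $\bz + M \zed^n$, $\bz \in \zed^n$, then $w(K) \leq \frac{8}{\pi} nM$, and at most $\frac{8}{\pi} nM + 1$ parallel hyperplanes are needed to cover $K \cap \zed^n$.
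\end{lem}

\proof
Apply Theorem~\ref{flat} to the hollow body $(K-\bz)/M$. If $\bu$ attains $w(K)$, then $\left< \bu, \cdot \right>$ takes at most $w(K)+1$ integer values on $K$.
\endproof

\proof[Proof of Theorem~\ref{brass}]
The lower bound follows from Proposition~\ref{example}. Now let $S = K \cap \zed^n$ and $N = \cov(S)$. If $N=1$, then $\prl(S) = 1$, so assume $N \geq 2$. The integer points of a hyperplane span a proper rational affine subspace. We may therefore take the covering hyperplanes to be $\left< \bu_i, \bx \right> = b_i$, with $\bu_i \in \zed^n$ primitive and $b_i \in \zed$. Put $M = N+1$. Each congruence $\left< \bu_i, \bx \right> \equiv b_i \pmod M$ holds on exactly $M^{n-1}$ of the $M^n$ residue classes. Some class satisfies none of them, and so is disjoint from $K$. By Lemma~\ref{residue},
$$\prl(S) \leq \frac{8}{\pi}\, n(N+1) + 1 \leq \left( \frac{12}{\pi}\, n + \frac12 \right) N \leq 4nN,$$
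as required.
\endproof

The same lemma gives a counterpart of the bound $k-n+1$ for convex lattice sets.

\begin{prop} \label{k_points} A convex lattice set $S \subset \zed^n$ of cardinality $k$ satisfies
$$\prl(S) \leq \frac{8}{\pi}\, n \left( k^{1/n} + 1 \right) + 1.$$
\end{prop}

\proof
For $M = \lfloor k^{1/n} \rfloor + 1$ there are more than $k$ residue classes modulo $M$, so one of them misses $S$.
\endproof

\noindent
The order $nk^{1/n}$ cannot be improved. For an integer $L \geq n$, the simplex $L \cnv \{ \bo, \be_1,\dots,\be_n \}$ has $k = \binom{L+n}{n} \leq (2eL/n)^n$ integer points, and these require $L+1$ parallel hyperplanes.
\bigskip

\section{Lattice projections}
\label{projections}

The passage from volume to width is a known argument, going back to Makai (see~\cite{ABT}).

\proof[Proof of Theorem~\ref{flat}]
Take $\varphi$ and $d$ from Theorem~\ref{volume} and put $Q = \varphi(K)$. Nonzero integer functionals on $\real^d$ pull back to nonzero integer functionals on $\real^n$, so $w(K) \leq w(Q)$. The dilate $w(Q) (Q-Q)^{\circ}$ of the polar of $Q-Q$ has no nonzero integer point in its interior. By Minkowski's theorem,
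$$w(Q)^d \Vol_d \big( (Q-Q)^{\circ} \big) \leq 2^d.$$
Kuperberg~\cite{kuperberg} proved that $\Vol_d(B) \Vol_d(B^{\circ}) \geq \pi^d/d!$ for every $\bo$-symmetric convex body $B \subset \real^d$, and the Rogers--Shephard inequality~\cite{RS} states that $\Vol_d(Q-Q) \leq \binom{2d}{d} \Vol_d(Q) \leq 4^d \Vol_d(Q)$. Therefore
$$w(Q)^d \leq \left( \frac{2}{\pi} \right)^d d! \Vol_d(Q-Q) \leq \left( \frac{8}{\pi} \right)^d d! \Vol_d(Q) \leq \left( \frac{8n}{\pi} \right)^d.$$
If $K$ is symmetric, then $\Vol_d(Q-Q) = 2^d \Vol_d(Q)$, which replaces $8$ by $4$.
\endproof

It remains to prove Theorem~\ref{volume}. Nothing established so far is used in that proof. Our first lemma will turn the bound $n+1$ into $n$. For convex bodies $K_i \subset \real^{n_i}$ containing $\bo$ in their interiors, write $K_1 \oplus K_2$ for the convex hull of $K_1 \times \{\bo\}$ and $\{\bo\} \times K_2$.

\begin{lem} \label{sum} $\theta(K_1 \oplus K_2) \geq \min \{ \theta(K_1), \theta(K_2) \}$.
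\end{lem}

\proof
Let $\varphi$ be a lattice projection of $\real^{n_1+n_2}$ of rank $d$. After a unimodular change of coordinates in $\real^d$, the image of $\real^{n_1} \times \{\bo\}$ is $\real^{d_1} \times \{\bo\}$. Let $\psi$ be the projection onto the last $d_2 = d-d_1$ coordinates, and put
$$Q_1 = \varphi(K_1 \times \{\bo\}), \qquad Q_2 = \psi \varphi(\{\bo\} \times K_2).$$
The map $\varphi$ sends $\zed^{n_1}$ onto a sublattice of finite index in $\zed^{d_1}$, and $\psi\varphi$ sends $\zed^{n_2}$ onto $\zed^{d_2}$. Hence $d_i! \Vol_{d_i}(Q_i) \geq \theta(K_i)^{d_i}$ whenever $d_i > 0$. This settles the cases $d_1 = 0$ and $d_2 = 0$. Otherwise, let $\|\cdot\|$ be the gauge function of $Q_2$. The fiber of $\varphi(K_1 \oplus K_2)$ over $\bwy \in Q_2$ contains a translate of $(1-\|\bwy\|) Q_1$. Thus
$$\Vol_d \varphi(K_1 \oplus K_2) \geq \Vol_{d_1}(Q_1) \int_{Q_2} (1-\|\bwy\|)^{d_1} \, d\bwy = \frac{d_1!\, d_2!}{d!} \Vol_{d_1}(Q_1) \Vol_{d_2}(Q_2),$$
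and the lemma follows.
\endproof

Next we replace volumes by counts of lattice points, uniformly in the projection. For a convex body $P \subset \real^n$, let $k_0$ be a positive integer such that $kP$ contains an integer translate of $[0,1]^n$ for every $k \geq k_0$.

\begin{lem} \label{count} Let $0 < \theta_0 < \theta(P)$. There is an integer $k_1 \geq 1$ such that
$$|\varphi(kP \cap \zed^n)| \geq \frac{(\theta_0 k)^d}{d!}$$
for every integer $k \geq k_1$ and every lattice projection $\varphi$, where $d$ is its rank.
\end{lem}

\proof
The implied constants below depend only on $P$. Let $R$ be a positive integer and $k \geq R$. Suppose first that the integer vectors of $\ker \varphi$ with sup-norm at most $R$ span a proper subspace $F$ of $\ker \varphi$. Tile $\real^n$ by half-open cubes of side $R$. The part of a fiber of $\varphi$ lying in $kP$ meets $O((k/R)^{n-d})$ of these cubes. Within one cube, the integer points of the fiber lie in a translate of $F$. This translate projects injectively onto some $n-d-1$ coordinates, so there are at most $R^{n-d-1}$ such points. Each fiber therefore contains $O(k^{n-d}/R)$ points of $kP \cap \zed^n$. Since $|kP \cap \zed^n| \sim k^n \Vol_n(P)$, we get $|\varphi(kP \cap \zed^n)| = \Omega(Rk^d)$ for large $k$. Fixing $R$ large enough proves the assertion for all these $\varphi$ at once.

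The other projections have only finitely many different kernels, so it suffices to treat one of them. After a unimodular change of coordinates, $\varphi$ is the projection onto the first $d$ coordinates. In these coordinates choose $k'$ and $\bb \in \zed^n$ with $\bb + [0,1]^n \subset k'P$. If $\bx \in (k-k')P$ and $\varphi(\bx) \in \zed^d$, then rounding up the coordinates of $\bx + \bb$ gives an integer point of $kP$ with image $\varphi(\bx) + \varphi(\bb)$. Hence
$$|\varphi(kP \cap \zed^n)| \geq |(k-k') \varphi(P) \cap \zed^d| \sim k^d \Vol_d \varphi(P),$$
and $\Vol_d \varphi(P) > \theta_0^d/d!$.
\endproof

Let $T = (\cee^*)^n$ be the algebraic torus, with coordinates $x_1,\dots,x_n$ and identity element $\bone$. Define spaces of Laurent polynomials
$$V_k = \operatorname{span}_{\cee} \left\{ x^{\bz} : \bz \in kP \cap \zed^n \right\}.$$
Then $V_k V_l \subseteq V_{k+l}$, and each $V_k$ is preserved by the substitutions $f(x) \mapsto f(\xi x)$, $\xi \in T$.

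\begin{lem} \label{hilbert} Let $\theta_0$ and $k_1$ be as in Lemma~\ref{count}. For every irreducible closed subvariety $Z \subseteq T$ of dimension $d \geq 1$ and every $k \geq k_1$, the space $V_k|_Z$ of restrictions to $Z$ has dimension at least $(\theta_0 k)^d/d!$.
\end{lem}

\proof
Some $d$ coordinates, say $x_1,\dots,x_d$, are algebraically independent on $Z$. The lexicographic valuation of $\cee(x_1,\dots,x_d)$, with value group $\zed^d$, extends to a valuation $\nu$ of the finite extension $\cee(Z)$ with values in $\que^d$. The homomorphism $\bz \mapsto \nu(x^{\bz}|_Z)$ maps $\zed^n$ onto a finitely generated subgroup of $\que^d$ containing $\zed^d$. This subgroup is free of rank $d$, so the homomorphism may be identified with a lattice projection of rank $d$. Functions with distinct valuations are linearly independent over $\cee$, and Lemma~\ref{count} applies.
\endproof
\bigskip

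\section{Singularities and entropy}
\label{entropy}

We recall some standard notions; see \cite[Chapter~9]{lazarsfeld} and \cite[Sections~3--5]{JM}. Let $\baf = (f_1,\dots,f_s)$ be a tuple of nonzero Laurent polynomials. A \emph{log resolution} of $\baf$ is a projective birational morphism $g : Y \to T$, with $Y$ smooth, such that the exceptional locus and the zeros of all $f_i \circ g$ lie in a simple normal crossing divisor $\sum_j E_j$. Put $A_j = 1 + \ord_{E_j} K_{Y/T} \geq 1$. For $\bc \in \real^s_{\geq 0}$, the divisor $\sum_i c_i \dv f_i$ is \emph{log canonical} (lc) at $\xi \in T$ if
\begin{equation}
\label{lc}
\sum_i c_i \ord_{E_j} f_i \leq A_j \quad \text{for all } j \text{ with } \xi \in g(E_j).
\end{equation}
It is \emph{klt} at $\xi$ if these inequalities are strict, or equivalently if its multiplier ideal $\J(\sum_i c_i \dv f_i)$ is trivial at $\xi$. Both conditions are open in $\xi$ and independent of the resolution. We write $\Pi(\baf)$ for the rational polyhedron of all $\bc$ for which this divisor is lc at $\bone$.

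Let $W$ be a component of an intersection $E_1 \cap \dots \cap E_r$, and let $a_1,\dots,a_r > 0$. At a point of $W$ choose local coordinates $y_1,\dots,y_n$ such that $y_j$ defines $E_j$ for $j \leq r$. The associated \emph{quasi-monomial valuation} $v$ assigns to $f$ the least value of $a_1 \alpha_1 + \dots + a_r \alpha_r$ over the monomials $y^{\alpha}$ in the Taylor series of $f \circ g$. It does not depend on the choice of the point or of the coordinates. Its \emph{center} is $g(W)$ and its \emph{log discrepancy} is $A(v) = \sum_{j \leq r} a_j A_j$. We allow $r=0$, which gives the trivial valuation with center $T$. Any smooth birational model may be used here, and normal crossings are needed only near the chosen point. From now on ``valuation'' means quasi-monomial valuation. This includes the positive multiples of $\ord_E$ for prime divisors $E$ on such models.

We use the following four known results.

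\smallskip
\noindent
(F1) \emph{Retraction} \cite[Sections~4--5]{JM}. Given a valuation $v$ and a log resolution of $\baf$, there is a valuation $v'$ defined by components $E_j$ on this resolution such that $v'(f_i) = v(f_i)$ for all $i$, $A(v') \leq A(v)$, and the center of $v'$ contains that of $v$. In particular, $\sum_i c_i v(f_i) \leq A(v)$ whenever $\sum_i c_i \dv f_i$ is lc at some point of the center of $v$.

\smallskip
\noindent
(F2) \emph{Summation formula} \cite{takagi}, \cite{jow_miller}. If the ideal $\mathfrak a$ is generated by nonzero Laurent polynomials $h_1,\dots,h_s$ and $\tau > 0$, then
$$\J(\mathfrak a^{\tau}) = \sum_{\tau_1 + \dots + \tau_s = \tau,\ \tau_i \geq 0} \J \Big( \sum_i \tau_i \dv h_i \Big).$$

\noindent
(F3) \emph{Semicontinuity} \cite{DK}, \cite[Section~9.5]{lazarsfeld}. Fix a rational vector $\bc$. As the $f_i$ vary over the nonzero elements of a finite-dimensional space, the condition $\bc \in \Pi(\baf)$ is Zariski open in $\baf$.

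\smallskip
\noindent
(F4) \emph{Nadel vanishing} \cite[Theorem~9.4.8]{lazarsfeld}. Let $X$ be a smooth complex projective variety, $\Delta$ an effective $\que$-divisor, and $M$ an integral divisor such that $M - \Delta$ is nef and big. Then $H^1(X, \OO_X(K_X+M) \otimes \J(\Delta)) = 0$.
\smallskip

The next lemma shows that a linear inequality with nonnegative coefficients that is valid on $\Pi(\baf)$ is implied by a single valuation.

\begin{lem} \label{merge} Let $\lambda_1,\dots,\lambda_s, b \geq 0$, and suppose that $\sum_i c_i \lambda_i \leq b$ for all $\bc \in \Pi(\baf)$. Then there is a valuation $v$ whose center contains $\bone$, such that $A(v) \leq b$ and $v(f_i) \geq \lambda_i$ for all $i$.
\end{lem}

\proof
Let $I = \{ i : \lambda_i > 0 \}$. If $I$ is empty, take the trivial valuation. Otherwise choose rational numbers $b' > b$ and $0 < \lambda_i' \leq \lambda_i$ for $i \in I$. Choose an integer $q \geq 1$ such that all $q/\lambda'_i$ are integers, and put
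$$\mathfrak a = \big( f_i^{q/\lambda_i'} : i \in I \big), \qquad \tau = b'/q.$$
Suppose $\J(\mathfrak a^{\tau})$ is trivial at $\bone$. A sum of proper ideals of a local ring is proper, so one of the summands in (F2) is trivial at $\bone$. The corresponding numbers $c_i = \tau_i q/\lambda_i'$, extended by zero outside $I$, form a vector of $\Pi(\baf)$ with $\sum_i c_i \lambda_i \geq q\tau > b$. This contradicts the hypothesis.

Hence $\J(\mathfrak a^{\tau})$ is not trivial at $\bone$. This means that there is a prime divisor $E$ over $T$, with center containing $\bone$, such that $A(\ord_E) \leq \tau \ord_E(\mathfrak a)$. The valuation $v' = q \ord_E / \ord_E(\mathfrak a)$ satisfies $A(v') \leq b'$ and $v'(f_i) \geq \lambda_i'$ for $i \in I$. By (F1) we may assume that $v'$ is defined on one fixed log resolution of $\baf$.

Now let $b' \to b$ and $\lambda_i' \to \lambda_i$. There are finitely many choices of $W$ on the resolution, and the weights are bounded because $\sum_j a_j A_j \leq b'$. Along a subsequence, $W$ is constant and the weights converge. Both $A(v')$ and $v'(f_i) = \sum_j a_j \ord_{E_j} f_i$ are linear in the weights, and discarding zero weights can only enlarge the center. So the limiting weights define the required valuation.
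\endproof

From now on, $P \subset \real^n$ is a rational polytope with nonempty interior, $k_0$ and $V_k$ are as in Section~\ref{projections}, and $t$ is a fixed rational number with $0 < t < 1$. Let $m \geq k_0$ and let $\baf = (f_1,\dots,f_s)$ be a basis of $V_m$. Call a probability vector $\bp = (p_1,\dots,p_s)$ \emph{admissible} for $\baf$ if $\frac{t}{m} \bp \in \Pi(\baf)$. Since $V_m$ contains a monomial, some $f_i$ does not vanish at $\bone$, and then all probability vectors near $\be_i$ are admissible. Thus the admissible vectors form a rational polytope containing a vector with all entries positive. With $\Ent(\bp) = -\sum_i p_i \log p_i$, define
$$H(\baf) = \max_{\bp \text{ admissible}} \Ent(\bp), \qquad H_m = \inf_{\baf \text{ a basis of } V_m} H(\baf).$$
Note that
\begin{equation}
\label{growth}
0 \leq H_m \leq \log \dim V_m \leq n \log m + O(1).
\end{equation}

\begin{lem} \label{duality} Let $m \geq k_0$.
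\begin{enumerate}
\item For every basis $\baf$ of $V_m$ and every valuation $v$,
$$H_m \leq \frac{m}{t} A(v) + \log \sum_i e^{-v(f_i)}.$$
\item There are a basis $\baf$ of $V_m$, an admissible vector $\bp$ with positive entries, and a valuation $v$ with center containing $\bone$, such that equality holds in {\rm (1)} and
$$A(v) = \frac{t}{m} \sum_i p_i v(f_i).$$
\end{enumerate}
\end{lem}

\proof
Let $\xi$ be a point in the center of $v$. The functions $f_i(\xi x)$ also form a basis of $V_m$, and this basis has an admissible vector $\bp$ with $\Ent(\bp) \geq H_m$. Then $\frac{t}{m} \sum_i p_i \dv f_i$ is lc at $\xi$, so $\sum_i p_i v(f_i) \leq \frac{m}{t} A(v)$ by (F1). Concavity of the logarithm gives
$$\Ent(\bp) \leq \sum_i p_i v(f_i) + \log \sum_i e^{-v(f_i)},$$
and (1) follows.

For (2), we first show that the infimum $H_m$ is attained. For a real number $h$, we have $H(\baf) > h$ if and only if some rational $\bp$ with $\Ent(\bp) > h$ is admissible for $\baf$. By (F3), the sets $\{ \baf : H(\baf) \leq H_m + 1/j \}$, $j=1,2,\dots$, are therefore Zariski closed in the variety of bases. They are nonempty and decreasing, so they stabilize. Hence there is a basis $\baf$ with $H(\baf) = H_m$.

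Let $\bp$ be admissible for this basis, with $\Ent(\bp) = H_m$. All its entries are positive: otherwise a small step towards a positive admissible vector would increase the entropy, since $-p \log p$ has derivative $+\infty$ at $0$. Apply the Lagrange multiplier rule to the linear constraints~\eqref{lc}. It gives numbers $\mu_j \geq 0$, indexed by the $j$ with $\bone \in g(E_j)$ and nonzero only for constraints that are tight at $\frac{t}{m}\bp$, such that $p_i$ is proportional to $e^{-\lambda_i}$, where $\lambda_i = \sum_j \mu_j \ord_{E_j} f_i$. Put $b = \sum_j \mu_j A_j$. Tightness gives $\frac{t}{m} \sum_i p_i \lambda_i = b$, and so
\begin{equation}
\label{gibbs}
H_m = \sum_i p_i \lambda_i + \log \sum_i e^{-\lambda_i} = \frac{m}{t}\, b + \log \sum_i e^{-\lambda_i}.
\end{equation}
By~\eqref{lc}, $\sum_i c_i \lambda_i \leq b$ on $\Pi(\baf)$. Let $v$ be the valuation given by Lemma~\ref{merge}. Using (F1),
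$$b = \frac{t}{m} \sum_i p_i \lambda_i \leq \frac{t}{m} \sum_i p_i v(f_i) \leq A(v) \leq b.$$
Equality holds throughout. Thus $A(v) = b$ and $v(f_i) = \lambda_i$ for every $i$, and~\eqref{gibbs} completes the proof.
\endproof

We call a valuation $v$ as in part (2) \emph{extremal of level $m$}.
\bigskip

\section{Finding an interior lattice point}
\label{points}

We keep the notation of Section~\ref{entropy}. An extremal valuation centered at a point produces a lattice point, by a standard application of vanishing.

\begin{lem} \label{vanishing} If some extremal valuation has center $\{\bone\}$, then the interior of $P$ contains an integer point.
\end{lem}

\proof
Take $m,\baf,\bp,v$ as in Lemma~\ref{duality}(2) and put $c_i = tp_i/m > 0$. The assumption on the center gives $\kappa := \min_j v(x_j-1) > 0$. Choose a rational $\delta > 0$ with $t + k_0 \delta < 1$, and then rational numbers $0 < c_i' < c_i$ with $\sum_i (c_i - c_i') v(f_i) < \delta \kappa$. By~\eqref{lc}, $\sum_i c_i' \dv f_i$ is klt in a neighborhood $U$ of $\bone$.

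Choose $\bb \in \zed^n$ with $\bb + [0,1]^n \subset k_0 P$, and let $h \in V_{k_0}$ be a general linear combination of the functions $x^{\bb}(x_j-1)$. Their only common zero on $T$ is $\bone$. Since $\delta < 1$, Bertini's theorem, applied on a log resolution of $\baf$, shows that
$$D = \sum_i c_i' \dv f_i + \delta \dv h$$
is klt on $U \setminus \{\bone\}$. On the other hand,
$$\sum_i c_i' v(f_i) + \delta v(h) > \sum_i c_i v(f_i) = A(v),$$
so by (F1) $D$ is not lc at $\bone$. Thus $\bone$ is an isolated zero of $\J(D)$.

Let $X \supset T$ be a smooth projective toric variety whose fan refines the normal fan of $P$ (see~\cite{fulton} for the toric facts used here). For each primitive ray generator $\bu$, let $D_{\bu}$ be the corresponding boundary divisor and $\ell_{\bu} = -\min_{\bx \in P} \left< \bu, \bx \right>$. The $\que$-divisor $L = \sum_{\bu} \ell_{\bu} D_{\bu}$ is nef and big, and $\dv_X f + kL$ is effective for every nonzero $f \in V_k$. Therefore
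$$\Delta = \sum_i c_i' (\dv_X f_i + mL) + \delta (\dv_X h + k_0 L) + (\lceil L \rceil - L)$$
is an effective $\que$-divisor, and it restricts to $D$ on $T$. Moreover,
$$\lceil L \rceil - \Delta \sim_{\que} \Big( 1 - m \sum_i c_i' - k_0 \delta \Big) L$$
is nef and big, because $m \sum_i c_i' < t$. By (F4), the restriction of global sections of $\OO_X(K_X + \lceil L \rceil)$ to the subscheme defined by $\J(\Delta)$ is surjective. That subscheme has an isolated point, so $H^0(X, K_X + \lceil L \rceil) \neq 0$.

Since $K_X = -\sum_{\bu} D_{\bu}$, this space is spanned by the monomials $x^{\bz}$ with $\left< \bu, \bz \right> \geq 1 - \lceil \ell_{\bu} \rceil$ for all $\bu$. Any such $\bz$ satisfies $\left< \bu, \bz \right> > -\ell_{\bu}$ for all $\bu$, and so lies in the interior of $P$.
\endproof

Here is the main step. If the center has positive dimension, we can tilt the valuation towards a general point of the center. Extremality then bounds from above an average order of vanishing at that point, while the Brunn--Minkowski inequality bounds the same average from below.

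\begin{prop} \label{center} If $t\, \theta(P) > n+1$, then some extremal valuation has center $\{\bone\}$.
\end{prop}

\proof
Fix real numbers $\sigma > n$ and $\theta_0 < \theta(P)$ such that
\begin{equation}
\label{choice}
t \theta_0 > \sigma + 1,
\end{equation}
and let $k_1$ be as in Lemma~\ref{hilbert}. By~\eqref{growth}, $H_m - \sigma \log m \to -\infty$. This sequence therefore reaches a new minimum infinitely often, so there are arbitrarily large $m$ with
\begin{equation}
\label{record}
H_l \geq H_m + \sigma \log (l/m) \quad \text{for all } k_0 \leq l \leq m.
\end{equation}
Take such an $m$. Let $v$ be extremal of level $m$, with associated basis $\baf$, and suppose that its center $Z$ has dimension $d \geq 1$. We will reach a contradiction when $m$ is large.
\smallskip

\emph{Step 1: leading exponents.}
Let $v$ be given by $g : Y \to T$, a component $W$ of $E_1 \cap \dots \cap E_r$, and positive weights $\ba = (a_1,\dots,a_r)$, so that $Z = g(W)$. Number the coordinates so that $x_1,\dots,x_d$ are algebraically independent on $Z$. Choose a general point $\eta \in W$ and put $\xi = g(\eta)$. Then $\eta$ lies on no other $E_j$. By generic smoothness, $Z$ is smooth at $\xi$ with local coordinates $z_i = x_i - \xi_i$, $1 \leq i \leq d$, and $W \to Z$ is a submersion at $\eta$. We can thus choose local coordinates on $Y$ at $\eta$ of the form
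$$y_1,\dots,y_r,\quad z_1,\dots,z_d,\quad u_1,\dots,u_{n-r-d},$$
where $y_j$ defines $E_j$ and the $z_i$ are pulled back by $g$.

Order the monomials $y^{\alpha} z^{\beta} u^{\gamma}$ first by $\ba \cdot \alpha$, then by $|\beta| = \beta_1 + \dots + \beta_d$, and then lexicographically. This is a well-ordering compatible with multiplication. For a nonzero Laurent polynomial $f$, let $\nu(f) = (\alpha,\beta,\gamma)$ be the exponent of the least monomial in the Taylor series of $f \circ g$. Then $\nu(fh) = \nu(f) + \nu(h)$ and $v(f) = \ba \cdot \alpha$. Put
$$\Gamma_l = \nu(V_l \setminus \{0\}), \qquad G_l = \sum_{(\alpha,\beta,\gamma) \in \Gamma_l} e^{-\ba \cdot \alpha}.$$
By Gaussian elimination, choosing one function for each exponent in $\Gamma_l$ gives a basis of $V_l$. We call such a basis adapted. Lemma~\ref{duality}(1), applied to it, yields
\begin{equation}
\label{level_l}
H_l \leq \frac{l}{t} A(v) + \log G_l \qquad (l \geq k_0).
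\end{equation}
For each real $\tau$, the number of $i$ with $v(f_i) \geq \tau$ is at most $\dim \{ f \in V_m : v(f) \geq \tau \}$, which is the number of exponents in $\Gamma_m$ with $\ba \cdot \alpha \geq \tau$. Hence $G_m \leq \sum_i e^{-v(f_i)}$. Together with extremality and~\eqref{level_l}, this gives
\begin{equation}
\label{level_m}
H_m = \frac{m}{t} A(v) + \log G_m.
\end{equation}
Since $A(v) \geq 0$, it follows from~\eqref{record}, \eqref{level_l} and~\eqref{level_m} that
\begin{equation}
\label{G_lower}
G_l \geq (l/m)^{\sigma}\, G_m \qquad (k_0 \leq l \leq m).
\end{equation}

\emph{Step 2: tilting the valuation.}
For $\eps > 0$, let $v_{\eps}$ be the valuation with weights $a_j$ on the $y_j$ and weight $\eps$ on each $z_i$. Near $\eta$, the divisor $K_{Y/T}$ is supported on $E_1 \cup \dots \cup E_r$, so $A(v_{\eps}) = A(v) + d\eps$. The possible values of $\ba \cdot \alpha$ form a discrete set. Thus, if $\nu(f) = (\alpha,\beta,\gamma)$, then $v_{\eps}(f) = \ba \cdot \alpha + \eps |\beta|$ for all sufficiently small $\eps$. Applying Lemma~\ref{duality}(1) to $v_{\eps}$ and an adapted basis of $V_m$, we obtain for small $\eps > 0$
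$$H_m \leq \frac{m}{t} \big( A(v) + d\eps \big) + \log \sum_{\Gamma_m} e^{-\ba \cdot \alpha - \eps |\beta|}.$$
By~\eqref{level_m}, equality holds at $\eps = 0$. So the derivative of the right side at $0$ is nonnegative, that is,
\begin{equation}
\label{tilt}
\sum_{\Gamma_m} |\beta|\, e^{-\ba \cdot \alpha} \leq \frac{md}{t}\, G_m.
\end{equation}

\emph{Step 3: growth of the fibers.}
Suppose $f|_Z \neq 0$. The terms of $f \circ g$ with $\alpha = 0$ make up its restriction to $W$. This is the pullback of $f|_Z$, and hence a nonzero power series in $z$ alone. Therefore $\nu(f) = (0,\beta,0)$, where $\beta$ is the least exponent of $f|_Z$. Let $B_k \subset \zed^d_{\geq 0}$ be the set of all $\beta$ arising in this way from $f \in V_k$. By Lemma~\ref{hilbert},
$$|B_k| = \dim V_k|_Z \geq (\theta_0 k)^d/d! \qquad (k \geq k_1).$$
Also $B_{k_0} \supseteq \{0,1\}^d$: if $\bb + [0,1]^n \subset k_0 P$ with $\bb \in \zed^n$, then $V_{k_0}$ contains $x^{\bb} \prod_{i \in I} (x_i - \xi_i)$ for every $I \subseteq \{1,\dots,d\}$.

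Fix $(\alpha,\gamma)$, and write
$$F_l = \{ \beta : (\alpha,\beta,\gamma) \in \Gamma_l \}, \qquad \rho_l = (d!\, |F_l|)^{1/d}.$$
Let $\Lambda$ be the set of integers $l$ with $k_0 \leq l \leq m - k_0 - k_1$. For $l \in \Lambda$ put $k = m - k_0 - l \geq k_1$. The inclusion $V_l V_k V_{k_0} \subseteq V_m$ gives $F_l + B_k + \{0,1\}^d \subseteq F_m$, and hence
$$\big( F_l + [0,1]^d \big) + \big( B_k + [0,1]^d \big) \subseteq F_m + [0,1]^d.$$
If $F_l$ is nonempty, the Brunn--Minkowski inequality now gives $\rho_l + \theta_0 k \leq \rho_m$. In all cases $\rho_l \leq \max \{ 0, \rho_m - \theta_0 k \}$. Distinct $l \in \Lambda$ correspond to distinct positive integers $k$, so
\begin{equation}
\label{fiber1}
\sum_{l \in \Lambda} |F_l| \leq \frac{1}{d!} \int_0^{\rho_m/\theta_0} (\rho_m - \theta_0 s)^d \, ds = \frac{\rho_m^{d+1}}{\theta_0\, (d+1)!}.
\end{equation}
Among the measurable subsets of $\real^d_{\geq 0}$ with volume $\rho_m^d/d!$, the integral of $s_1 + \dots + s_d$ is least on the simplex $s_1 + \dots + s_d \leq \rho_m$. Applied to $F_m + [0,1]^d$, this says that
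\begin{equation}
\label{fiber2}
\sum_{\beta \in F_m} \Big( |\beta| + \frac{d}{2} \Big) \geq \frac{d\, \rho_m^{d+1}}{(d+1)!}.
\end{equation}
Combining~\eqref{fiber1} and~\eqref{fiber2},
\begin{equation}
\label{fiber3}
\theta_0 \sum_{l \in \Lambda} |F_l| \leq \sum_{\beta \in F_m} \Big( \frac{|\beta|}{d} + \frac12 \Big).
\end{equation}

\emph{Step 4: conclusion.}
Multiply~\eqref{fiber3} by $e^{-\ba \cdot \alpha}$ and sum over all $(\alpha,\gamma)$. By~\eqref{tilt},
$$\theta_0 \sum_{l \in \Lambda} G_l \leq \Big( \frac{m}{t} + \frac12 \Big) G_m.$$
Now~\eqref{G_lower} gives
$$\frac{\theta_0}{m} \sum_{l=k_0}^{m-k_0-k_1} \Big( \frac{l}{m} \Big)^{\sigma} \leq \frac{1}{t} + \frac{1}{2m}.$$
The integers $k_0$ and $k_1$ do not depend on $m$ or $v$, so the left side tends to $\theta_0/(\sigma+1)$ as $m \to \infty$. For large $m$ this contradicts~\eqref{choice}. Hence the center of $v$ is a point, and this point is $\bone$.
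\endproof

To finish, we use the direct sums of hollow bodies considered by Codenotti and Santos~\cite{CS}.

\proof[Proof of Theorem~\ref{volume}]
Suppose that a convex body $K \subset \real^n$ has $\theta(K) > n+1$. The function $\theta$ is monotone, translation invariant and homogeneous of degree one. For small $\eps > 0$, choose a rational polytope $P \subset K$ containing a translate of $(1-\eps)K$. Then $\theta(P) > n+1$, and there is a rational $t < 1$ with $t\, \theta(P) > n+1$. By Proposition~\ref{center} and Lemma~\ref{vanishing}, $K$ is not hollow. Thus, in every dimension $n$, hollow bodies satisfy $\theta \leq n+1$.

Now let $K \subset \real^n$ be hollow, let $\bx_0$ be an interior point of $K$, and let $\|\cdot\|$ be the gauge function of $K_0 = K - \bx_0$. For $r \geq 1$ consider the body
$$K^{(r)} = \Big\{ (\bx_1,\dots,\bx_r) \in \real^{rn} : \sum_{i=1}^r \| \bx_i - \bx_0 \| \leq r \Big\}.$$
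Each of its interior points has a component $\bx_i$ in the interior of $K$, so $K^{(r)}$ is hollow. It is a translate of $r (K_0 \oplus \dots \oplus K_0)$, with $r$ summands. By Lemma~\ref{sum},
$$r\, \theta(K) \leq \theta(K^{(r)}) \leq rn+1.$$
Letting $r \to \infty$ gives $\theta(K) \leq n$.
\endproof
\bigskip

\section{The lattice plank problem}
\label{planks}

The lattice plank problem of~\cite{BH} asks for a lower bound, in terms of $w(K)$, on the number of hyperplanes needed to cover $K \cap \zed^n$. For $\bo$-symmetric bodies, Bezdek and Litvak \cite[Theorem~5.1]{BL} obtained a bound of order $w(K)/(n \log (n+1))$. Our results give a bound without the logarithm for all convex bodies, and the union of hyperplanes may be replaced by an arbitrary algebraic hypersurface.

\begin{prop} \label{plank} Let $K \subset \real^n$ be a convex body and $N$ a positive integer.
\begin{enumerate}
\item If $N$ hyperplanes cover $K \cap \zed^n$, then $w(K) \leq \frac{8}{\pi} n(N+1)$.
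\item If a nonzero real polynomial of degree at most $N$ vanishes on $K \cap \zed^n$, then $w(K) \leq \frac{16}{\pi} nN$.
\end{enumerate}
\end{prop}

\proof
In case (1), $K$ misses a residue class modulo $N+1$, as in the proof of Theorem~\ref{brass}, and Lemma~\ref{residue} applies. In case (2), vanishing on $K \cap \zed^n$ is a system of rational linear conditions on the coefficients. So we may assume that the coefficients are integers with no common factor. Choose a prime $N < p \leq 2N$. Modulo $p$ the polynomial is nonzero and has degree less than $p$, so it does not vanish on all of $(\zed/p\zed)^n$. Hence $K$ misses a residue class modulo $p$, and we apply Lemma~\ref{residue} again.
\endproof

The body in Proposition~\ref{example} has $N=2$ and $w(K) \geq \lfloor n/2 \rfloor - 1$, so these estimates have the right order in $n$ for every fixed $N \geq 2$. We do not know whether the bound in (1) can be improved to $O(n+N)$ when both parameters grow. The exact value of $c(n)$ also remains open.
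\bigskip

\end{document}
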